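# Conditional tail dependence in two-sided stable and linear factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extremes of a response vector given $p$ covariates when the joint law is stable, or is that of a linear model with finitely or countably many independent and identically distributed factors. The shocks have two-sided power tails and the loadings are nondegenerate. We first bound the joint density above and below by constant multiples of one explicit integral, with no regularity condition on the spectral measure. This gives a necessary and sufficient condition for the existence of conditional moments, for every $p$. It also shows that asymptotic independence holds at all covariate values or at none. Under an integrability condition, automatic for finitely many factors, we prove that the conditional stable tail dependence function exists, and we compute it. It is generated by groups of at most $p+1$ large shocks that cancel in the covariates. If in addition $p=1$, or the covariate loadings are in general position, it does not depend on the covariate value and can be estimated from a fixed window. Without the integrability condition it may fail to exist.

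**Keywords:** conditional moments, conditional stable tail dependence function, factor model, multivariate stable density.

**Running headline:** Conditional tail dependence in linear models

## 1 Introduction

A basic question in the statistics of extremes is how strongly large values of several variables are tied together once other variables are accounted for. Without covariates the answer is given by the stable tail dependence function (Huang, 1992), supplemented under asymptotic independence by the coefficient of Ledford & Tawn (1997).

Let $Y=(Y^{(1)},\dots,Y^{(d)})$ be observed with a covariate $X\in\mathbb R^p$ of density $f$. Let $F_j(\cdot|x)$ be the conditional distribution function of $Y^{(j)}$, assumed continuous. For $y\in\mathbb R_+^d$ put

$$L_t(y|x):=t\,\mathbb P\big(1-F_j(Y^{(j)}|x)\le y_j/t\ \text{ for some } j\ \big|\ X=x\big).$$

The conditional stable tail dependence function is $L(y|x):=\lim_{t\to\infty}L_t(y|x)$. Escobar-Bach *et al.* (2018) estimate it by kernel smoothing; see also Gardes & Girard (2015). They assume that the limit exists uniformly near the covariate value of interest, and they obtain examples by inserting $x$ into the parameter of a copula.

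When the covariate is random, it is natural to start instead from a model for $(X,Y)$. Three questions then precede estimation. Does $L(\cdot|x)$ exist? How is it determined by the model? Does it really depend on $x$? The last is a tail version of the simplifying assumption studied by Portier & Segers (2018).

We address these questions for linear factor models and stable vectors. Their unconditional extremes are caused by a single large shock, so the spectral measure can be read from the loadings (Samorodnitsky & Taqqu, 1994; Einmahl *et al.*, 2012; Boulin & Bücher, 2025). This explanation usually fails given $X=x$, because one large shock would also move the covariate.

The closest earlier results concern a single covariate. For a bivariate $\alpha$-stable vector, conditional moments may exist up to the order $2\alpha+1$, according to the behaviour of the spectral measure near the response axis (Samorodnitsky & Taqqu, 1994, Chapter 5; Cioczek-Georges & Taqqu, 1995). The same exponent appears in the prediction of noncausal processes (Gouriéroux & Zakoïan, 2017; Fries, 2022).

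Several covariates require control of multivariate stable densities, whose irregular decay was noted by Pruitt & Taylor (1969). The order of decay is known for spectral measures that are finitely supported, suitably absolutely continuous, or mixtures of these (Głowacki & Hebisch, 1993; Hiraba, 2003; Watanabe, 2007). For other measures there are bounds in terms of fractal dimensions, which need not match (Watanabe, 2007; Bogdan & Sztonyk, 2007). The idea of counting the jumps needed to reach a point comes from this literature and from Picard (1997). Das *et al.* (2022) use a related count for rare sets in linear models.

Our first result is an explicit density estimate whose upper and lower bounds match at every point. It covers every nondegenerate symmetric non-Gaussian stable law, a class of skewed ones, and linear models with two-sided power tails. We are not aware of an earlier estimate of this kind for arbitrary symmetric spectral measures. From it we obtain the conditional moment criterion for any number of covariates. Under an integrability condition, the same method gives exact conditional tails and a formula for $L(\cdot|x)$. The proof selects a basis among the shocks with probability proportional to a power of its determinant, a device adapted from volume sampling (Deshpande *et al.*, 2006).

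Section 2 describes the models and states the results. Section 3 works out four examples. The proofs are in the Appendix.

## 2 Models and asymptotic properties

Write $W:=(X,Y)$, and split points of $\mathbb R^{p+d}$ as $s=(a,b)$ with $a\in\mathbb R^p$. Norms are Euclidean, and $\asymp$ means that a ratio stays between two positive constants. Fix $\alpha,c_+,c_->0$, and put

$$\beta:=1+\alpha,\qquad g_\infty(r):=c_\pm|r|^{-\beta}\quad\text{for }\pm r>0.$$

Below, $\xi$ is a noise vector, possibly zero, that is independent of the heavy-tailed part and has moments of all orders. Throughout, one of the following two assumptions is in force.

**Assumption $(\mathcal F)$.** *We have $W=\xi+\sum_\nu Z_\nu\sigma_\nu$, a finite or countable sum. The $Z_\nu$ are independent with a common continuous positive density $g$, and $g(r)/g_\infty(r)\to1$ as $|r|\to\infty$. The loadings $\sigma_\nu$ are nonzero vectors with $\sum_\nu\|\sigma_\nu\|^\delta<\infty$ for some $\delta\in(0,\alpha)\cap(0,1]$. We let $\Gamma$ put unit mass at each $\sigma_\nu$.*

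**Assumption $(\mathcal S)$.** *We have $\alpha<2$, and $W-\xi$ is $\alpha$-stable. Its Lévy measure is the image of $g_\infty(r)\,dr\,\Gamma(ds)$ under $(r,s)\mapsto rs$, where $\Gamma$ is a measure on $\mathbb R^{p+d}\setminus\{0\}$ with $\int\|s\|^\alpha\,\Gamma(ds)<\infty$. We set $g:=g_\infty$.*

Assumption $(\mathcal S)$ covers all symmetric $\alpha$-stable vectors, and all vectors of integrals with respect to a stable noise of constant skewness in $(-1,1)$. One-sided shocks are not considered.

For a linear map $P:\mathbb R^{p+d}\to\mathbb R^\ell$, call $PW$ *nondegenerate* if the image under $P$ of the support of $\Gamma$ spans $\mathbb R^\ell$.

**Assumption $(\mathcal N)$.** *The vector $(X,Y^{(j)})$ is nondegenerate for each $j$.*

Under $(\mathcal N)$, the density $f$ is continuous and positive, and the conditional law of $Y$ has a version that is weakly continuous in $x$ (Section A.1). We always use this version.

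### 2.1 Order of magnitude of the conditional tails

Let $V=PW\in\mathbb R^\ell$ be nondegenerate. Call $\mathbf s=(s_1,\dots,s_\ell)$ a *basis* if

$$D(\mathbf s):=|\det(Ps_1,\dots,Ps_\ell)|>0.$$

Let $s_1^*,\dots,s_\ell^*$ be the dual basis, so that $\langle s_i^*,Ps_{i'}\rangle=\mathbb 1_{\{i=i'\}}$, and put $\theta_i:=s_i^*/\|s_i^*\|$. On the set of bases define the measure

$$Q(d\mathbf s):=\frac{\Gamma^\ell(d\mathbf s)}{D(\mathbf s)\prod_{i}\|s_i^*\|^\beta},$$

where $\Gamma^\ell$ is the product measure.

**Theorem 2.1** *Assume $(\mathcal F)$ or $(\mathcal S)$, and let $V=PW$ be nondegenerate. Then $Q$ is finite and nonzero, $V$ has a continuous density $f_V$, and*

$$f_V(w)\asymp\int\prod_{i=1}^\ell\big(1+|\langle\theta_i,w\rangle|\big)^{-\beta}\,Q(d\mathbf s),\qquad w\in\mathbb R^\ell. \tag{1}$$

*The constants depend on the model and on $P$, but not on $w$.*

Thus, however singular $\Gamma$ may be, the density is comparable to a mixture of densities with independent coordinates in suitable bases.

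Write $Q_j$ for the measure $Q$ attached to $V=(X,Y^{(j)})$. Let $\varepsilon_1\ge\dots\ge\varepsilon_{p+1}$ be the absolute values of the last coordinates of $\theta_1,\dots,\theta_{p+1}$, in decreasing order.

**Theorem 2.2** *Assume $(\mathcal F)$ or $(\mathcal S)$, and $(\mathcal N)$.*

*(i) Uniformly in $u\ge0$ and in $x$ in a compact set,*

$$1-F_j(u|x)\asymp\int\!\!\int_u^\infty\prod_{i=1}^{p+1}(1+z\varepsilon_i)^{-\beta}\,dz\,dQ_j .$$

*(ii) Let $q>0$ and $x\in\mathbb R^p$. The moment $\mathbb E[|Y^{(j)}|^q\,|X=x]$ is infinite if $q\ge(p+1)\alpha+p$. Otherwise let $m:=\lceil(q+1)/\beta\rceil$. The moment is then finite if and only if $\int\Psi\,dQ_j<\infty$, where*

$$\Psi:=\begin{cases}(\varepsilon_1\cdots\varepsilon_m)^{-\beta}\,\varepsilon_m^{\,m\beta-q-1}&\text{if }q+1<m\beta,\\ (\varepsilon_1\cdots\varepsilon_m)^{-\beta}\,\{1+\log(\varepsilon_m/\varepsilon_{m+1})\}&\text{if }q+1=m\beta,\end{cases}$$

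*and $\Psi:=\infty$ when one of the $\varepsilon_i$ involved is zero.*

*(iii) Suppose that $(X,Y)$ is nondegenerate. For $j\ne l$, let $J_t(x)$ be the probability, given $X=x$, that $Y^{(j)}$ and $Y^{(l)}$ both exceed their conditional quantiles of level $1-1/t$. Then asymptotic independence, $tJ_t(x)\to0$, holds for all $x$ or for none. If the Ledford–Tawn coefficient $\lim_t\log t/\log(1/J_t(x))$ exists at one $x$, it exists and has the same value at every $x$.*

For $p=1$ the estimate simplifies to

$$1-F_j(u|x)\asymp u^{-\alpha}\int\Big(1+\frac{u|a|}{\|(a,b_j)\|}\Big)^{-\beta}\|(a,b_j)\|^\alpha\,\Gamma(ds),\qquad u\ge1, \tag{2}$$

and the same holds for the lower tail. For $\alpha<q<2\alpha+1$, integrating (2) gives the known bivariate criterion: $|a|^{\alpha-q}$ must be integrable for the spectral measure on the circle.

### 2.2 The conditional stable tail dependence function

We now describe the groups of shocks that can be large without moving $X$. Let $\mathbf s=(s_1,\dots,s_m)$, with $s_i=(a_i,b_i)$, be such that $a_1,\dots,a_m$ are linearly dependent while every proper subfamily is independent. Then $m\le p+1$, and $m=1$ means $a_1=0$.

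By Cramer's rule there are exactly two opposite vectors $\Delta\in\mathbb R^m$ such that $\sum_i\Delta_ia_i=0$ and each $|\Delta_i|$ is the $(m-1)$-dimensional volume of the parallelotope spanned by the $a_{i'}$, $i'\ne i$. For $m=1$ we take $\Delta=\pm1$. We call $(\mathbf s,\Delta)$ a *circuit* of size $m$. Its effect on the response is

$$v:=\sum_{i=1}^m\Delta_ib_i\in\mathbb R^d .$$

Let $f_{\mathbf s}(x)$ be the density of the orthogonal projection of $X$ on $\{a_1,\dots,a_m\}^\perp$, evaluated at the projection of $x$. Thus $f_{\mathbf s}=f$ if $m=1$, and we set $f_{\mathbf s}:=1$ if $m=p+1$. On circuits of size $m$, counting both signs of $\Delta$, define

$$d\mu_m:=\frac1{m!}\prod_{i=1}^mg_\infty(\Delta_i)\ \Gamma^m(d\mathbf s).$$

Finally, put

$$m_j:=\min\{m:\mu_m(v_j\ne0)>0\},\qquad\kappa_j:=m_j\beta-1,\qquad A_j(x):=\int f_{\mathbf s}(x)\,(v_j)_+^{\kappa_j}\,d\mu_{m_j}.$$

Under $(\mathcal N)$ the minimum exists. The next assumption limits the contribution of nearly cancelling groups.

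**Assumption $(\mathcal C)$.** *For each $j$, $\int(\varepsilon_1\cdots\varepsilon_{m_j})^{-\beta}\,dQ_j<\infty$.*

It always holds when $\Gamma$ has finite support. When $m_j=p+1$, it is equivalent to

$$\int|v_j|^{(p+1)\alpha+p}\prod_{i=1}^{p+1}|\Delta_i|^{-\beta}\ \Gamma^{p+1}(d\mathbf s)<\infty, \tag{3}$$

the integral being over circuits of size $p+1$. These facts are checked in Section A.3.

**Theorem 2.3** *Assume $(\mathcal F)$ or $(\mathcal S)$, together with $(\mathcal N)$ and $(\mathcal C)$. Then each $A_j$ is finite, positive and continuous. Uniformly for $x$ in compact sets,*

$$\lim_{u\to\infty}u^{\kappa_j}\{1-F_j(u|x)\}=\frac{A_j(x)}{\kappa_jf(x)}. \tag{4}$$

*Uniformly for $(x,y)$ in compact sets, $L_t(y|x)$ converges to*

$$L(y|x)=\sum_{m=1}^{p+1}\int f_{\mathbf s}(x)\max_{j:\,m_j=m}\frac{y_j\,(v_j)_+^{\kappa_j}}{A_j(x)}\ d\mu_m , \tag{5}$$

*where an empty maximum is zero. If every $m_j$ belongs to $\{1,p+1\}$, then $L(y|x)$ does not depend on $x$.*

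*If $(\mathcal C)$ is dropped, $m_j=p+1$ and (3) fails, the limit in (4) is infinite.*

In particular, the first order condition of Escobar-Bach *et al.* (2018) holds under $(\mathcal N)$ and $(\mathcal C)$. We do not study their second order condition.

The condition $m_j\in\{1,p+1\}$ always holds for $p=1$. It also holds when the covariate loadings are in *general position*, by which we mean that $v=0$ for almost every circuit of size at most $p$. Under $(\mathcal F)$ this is so if any $p$ distinct factors have linearly independent loadings on $X$. In general position, and under $(\mathcal C)$, the conditional tail index is $(p+1)\alpha+p$ and the conditional tail is proportional to $1/f(x)$.

This has a consequence for estimation. Take $n$ independent copies of $(X,Y)$ and keep those whose covariate falls in a Borel set $B_n$ of positive Lebesgue measure. Let $k\widehat L_k(y)$ be the number of retained observations that, for some $j$, are among the $\lfloor ky_j\rfloor$ largest retained ones in coordinate $j$.

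**Corollary 2.1** *Assume $(\mathcal F)$ or $(\mathcal S)$, together with $(\mathcal N)$ and $(\mathcal C)$. Let $k\to\infty$ and $k/\{n\mathbb P(X\in B_n)\}\to0$, and fix $x_0\in\mathbb R^p$. Suppose that either*

*(a) $\sup_{x\in B_n}\|x-x_0\|\to0$, or*

*(b) the sets $B_n$ lie in a fixed bounded set and every $m_j$ belongs to $\{1,p+1\}$.*

*Then $\sup_{y\in[0,T]^d}|\widehat L_k(y)-L(y|x_0)|\to0$ in probability, for every $T>0$.*

In case (b) the window need not shrink, nor even contain $x_0$. That ranks are insensitive to a common proportional change of the tails was observed, in another model, by Einmahl & Zhou (2024).

## 3 Examples

We take $\xi=0$ throughout.

**Model 1: dependence created by the covariate.** Let $Z_1,\dots,Z_4$ be standard Cauchy, and put

$$X=(Z_1-Z_2,\ Z_3-Z_4),\qquad Y=(Z_1+Z_3,\ Z_2-Z_4).$$

The two responses are independent. The circuits with $v\ne0$ use the factors $\{1,2\}$, with $v=\pm(1,1)$, or the factors $\{3,4\}$, with $v=\pm(1,-1)$. The corresponding functions $f_{\mathbf s}$ are proportional to $1/(4+x_2^2)$ and $1/(4+x_1^2)$. Hence $\kappa_1=\kappa_2=3$ and

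$$L(y|x)=\chi(x)\max(y_1,y_2)+\{1-\chi(x)\}(y_1+y_2),\qquad\chi(x)=\frac{4+x_1^2}{8+x_1^2+x_2^2}.$$

With two covariates, the conditional tail dependence coefficient $\chi(x)$ can therefore run through all of $(0,1)$.

**Model 2: stable integrals.** Let $M$ be a symmetric $\alpha$-stable Lévy process. Put $X_l=\int_0^1\tau^{l-1}dM(\tau)$ for $l\le p$, and $Y^{(j)}=\int_0^1b_j\,dM$, where $b_j\in C^p[0,1]$ is not a polynomial of degree less than $p$. The loadings are in general position.

For jump times $\tau_0,\dots,\tau_p$, let $\mathcal V:=\prod_{i<i'}|\tau_i-\tau_{i'}|$ and let $b[\tau]$ be the divided difference of $b$ at these times. Then $\prod_i|\Delta_i|=\mathcal V^{p-1}$ and $v=\pm\mathcal V\,b[\tau]$. With $\kappa=(p+1)\alpha+p$, the integrand in (3) is $\mathcal V^{2\alpha+1}|b_j[\tau]|^\kappa$, which is bounded. Therefore

$$L(y|x)=\mathbb E\max_j\frac{y_j\,(\epsilon\, b_j[\tau])_+^\kappa}{\mathbb E(\epsilon\, b_j[\tau])_+^\kappa},$$

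where $\tau$ has density proportional to $\mathcal V^{2\alpha+1}$ on $[0,1]^{p+1}$ and $\epsilon$ is an independent fair sign.

**Model 3: noncausal autoregressions.** Let $0<\rho_1<\dots<\rho_p<1$, and let the $Z_\nu$ be as in $(\mathcal F)$. Let $U$ be the stationary solution of $\prod_l(1-\rho_l\mathsf F)U_\nu=Z_\nu$, where $\mathsf F$ is the forward shift. Conditioning on $U_0,\dots,U_{p-1}$ amounts to conditioning on $X_l=\sum_{\nu\ge0}\rho_l^\nu Z_\nu$, $l\le p$. Up to a linear function of $X$, which does not affect $v$, the response $Y^{(j)}=U_{p-1+j}$ is a nonzero combination of $Z_0,\dots,Z_{j-1}$.

For $0\le\nu_1<\dots<\nu_p$ we have $\det(\rho_l^{\nu_i})\asymp\Pi:=\prod_{i=1}^p\rho_i^{\nu_i}$. The upper bound follows from the rearrangement inequality, and the lower bound from the nonnegativity of the coefficients of Schur polynomials. So the loadings are in general position.

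A circuit with labels $\nu_0<\dots<\nu_p$ and $v_j\ne0$ has $\nu_0<d$. The determinant estimate then gives $|v_j|\le C\Pi$, $|\Delta_0|\ge c\Pi$, and $|\Delta_i|\ge c\Pi\rho_i^{-\nu_i}$ for $i\ge1$. The summand in (3) is thus $O(\Pi^\alpha)$, which is summable. Hence the next $d$ values have conditional tail index exactly $(p+1)\alpha+p$, and their tail dependence is the same for all values of $U_0,\dots,U_{p-1}$.

**Model 4: no limit.** Let $p=1$, $d=2$ and $e_\nu:=2^{-\nu^2}$. In $(\mathcal F)$ take

$$\sigma_0=(1,0,0),\qquad\sigma_\nu=e_\nu^{1/\alpha}\,(e_\nu,1,(-1)^\nu),\quad\nu\ge1.$$

The factors may be stable. Apply (2) to $Y^{(1)}\pm Y^{(2)}$ at any fixed multiple of the level $1/e_\nu$. For even $\nu$, both conditional tails of the sum are of order $e_\nu^\beta$, while those of the difference are $o(e_\nu^\beta)$. For odd $\nu$ the roles are exchanged.

So each response exceeds $1/e_\nu$ with conditional probability of order $e_\nu^\beta$. The probability that both do is of this order for even $\nu$, and of smaller order for odd $\nu$. For every $x$ it follows that

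$$\liminf_{t\to\infty}L_t(1,1|x)<2=\limsup_{t\to\infty}L_t(1,1|x).$$

Assumption $(\mathcal C)$ therefore cannot be omitted from Theorem 2.3. We do not claim that it is necessary for $L(\cdot|x)$ to exist.

## References

[1] Bogdan, K. & Sztonyk, P. (2007). Estimates of the potential kernel and Harnack's inequality for the anisotropic fractional Laplacian. *Studia Math.* **181**, 101–123.

[2] Boulin, A. & Bücher, A. (2025). Structured linear factor models for tail dependence. *ArXiv:2507.16340*.

[3] Cioczek-Georges, R. & Taqqu, M. S. (1995). Necessary conditions for the existence of conditional moments of stable random variables. *Stochastic Process. Appl.* **56**, 233–246.

[4] Das, B., Fasen-Hartmann, V. & Klüppelberg, C. (2022). Tail probabilities of random linear functions of regularly varying random vectors. *Extremes* **25**, 721–758.

[5] Deshpande, A., Rademacher, L., Vempala, S. & Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* **2**, 225–247.

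[6] Einmahl, J. H. J., Krajina, A. & Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. *Ann. Statist.* **40**, 1764–1793.

[7] Einmahl, J. H. J. & Zhou, C. (2024). Tail copula estimation for heteroscedastic extremes. *Econom. Stat.*, published online.

[8] Escobar-Bach, M., Goegebeur, Y. & Guillou, A. (2018). Local estimation of the conditional stable tail dependence function. *Scand. J. Stat.* **45**, 590–617.

[9] Fries, S. (2022). Conditional moments of noncausal alpha-stable processes and the prediction of bubble crash odds. *J. Bus. Econom. Statist.* **40**, 1596–1616.

[10] Gardes, L. & Girard, S. (2015). Nonparametric estimation of the conditional tail copula. *J. Multivariate Anal.* **137**, 1–16.

[11] Głowacki, P. & Hebisch, W. (1993). Pointwise estimates for densities of stable semigroups of measures. *Studia Math.* **104**, 243–258.

[12] Gouriéroux, C. & Zakoïan, J.-M. (2017). Local explosion modelling by non-causal process. *J. R. Stat. Soc. Ser. B* **79**, 737–756.

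[13] Hiraba, S. (2003). Asymptotic estimates for densities of multi-dimensional stable distributions. *Tsukuba J. Math.* **27**, 261–287.

[14] Huang, X. (1992). *Statistics of bivariate extreme values*. PhD thesis, Erasmus University Rotterdam.

[15] Last, G. & Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge University Press.

[16] Ledford, A. W. & Tawn, J. A. (1997). Modelling dependence within joint tail regions. *J. R. Stat. Soc. Ser. B* **59**, 475–499.

[17] Picard, J. (1997). Density in small time at accessible points for jump processes. *Stochastic Process. Appl.* **67**, 251–279.

[18] Portier, F. & Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* **166**, 160–181.

[19] Pruitt, W. E. & Taylor, S. J. (1969). The potential kernel and hitting probabilities for the general stable process in $\mathbb R^N$. *Trans. Amer. Math. Soc.* **146**, 299–321.

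[20] Samorodnitsky, G. & Taqqu, M. S. (1994). *Stable non-Gaussian random processes*. Chapman & Hall.

[21] Sato, K. (1999). *Lévy processes and infinitely divisible distributions*. Cambridge University Press.

[22] Watanabe, T. (2007). Asymptotic estimates of multi-dimensional stable densities and their applications. *Trans. Amer. Math. Soc.* **359**, 2851–2879.

## A Proofs

### A.1 Proof of Theorem 2.1

Under $(\mathcal F)$, the *shocks* are the pairs $(Z_\nu,\sigma_\nu)$. Under $(\mathcal S)$, they are the points $(Z_\nu,\sigma_\nu)$ of a Poisson process with intensity $g(r)\,dr\,\Gamma(ds)$. In that case the Lévy–Itô decomposition gives

$$W=W_0+\sum_{\|Z_\nu\sigma_\nu\|>1}Z_\nu\sigma_\nu .$$

The sum has a Poisson number $N_0$ of terms. The vector $W_0$ collects $\xi$, a constant and the compensated small shocks, and it has all moments (Sato, 1999, Theorem 25.3). Adding a shock $(r,s)$ to the configuration adds $rs$ to $W$.

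Put $[r]:=1+|r|$ under $(\mathcal F)$ and $[r]:=|r|$ under $(\mathcal S)$, so that $g(r)\asymp[r]^{-\beta}$ in both cases. Define

$$\zeta_\nu:=[Z_\nu]\,P\sigma_\nu,\qquad M(\theta):=\sup_\nu|\langle\theta,\zeta_\nu\rangle|,\qquad\Sigma^2:=\sum_\nu\|\zeta_\nu\|^2 .$$

Then $\Sigma<\infty$ almost surely. Under $(\mathcal F)$ we even have $\sum_\nu\|\zeta_\nu\|<\infty$, since $\sum_\nu\|\zeta_\nu\|^\delta$ has finite mean.

**Step 1: the largest shock controls the sum.** We show that there is a variable $\Xi$, with moments of all orders, such that

$$\|\theta\|+|\langle\theta,V\rangle|\le\Xi\,M(\theta)\quad\text{for all }\theta\in\mathbb R^\ell. \tag{A.1}$$

Under $(\mathcal F)$, nondegeneracy gives $c_0>0$ with $\max_\nu|\langle\theta,P\sigma_\nu\rangle|\ge c_0\|\theta\|$. Hence $M(\theta)\ge c_0\|\theta\|$, and

$$|Z_\nu\langle\theta,P\sigma_\nu\rangle|\le M(\theta)\min(1,|Z_\nu|\,\|P\sigma_\nu\|/c_0).$$

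We may therefore take

$$\Xi:=\frac{1+\|P\xi\|}{c_0}+\sum_\nu\min(1,|Z_\nu|\,\|P\sigma_\nu\|/c_0).$$

The terms of the series are independent, lie in $[0,1]$ and have summable means, so the series has exponential moments. Note that (A.1) stays true with the same $\Xi$ if some of the $Z_\nu$ are replaced by zero in both $V$ and $M$.

Under $(\mathcal S)$, take $\Xi:=N_0+(1+\|PW_0\|)/M_0$, where $M_0:=\inf_{\|\theta\|=1}M(\theta)$. By nondegeneracy there are $c_0>0$ and sets $O_1,\dots,O_\ell$ of positive $\Gamma$-measure such that $\max_i|\langle\theta,Ps_i\rangle|\ge c_0\|\theta\|$ whenever $s_i\in O_i$. If $M_0<\eta$, then some $O_i$ carries no shock with $|Z_\nu|\ge\eta/c_0$. This has probability at most $\ell\exp(-c\eta^{-\alpha})$. So $1/M_0$, and hence $\Xi$, has all moments.

**Step 2: an exact formula.** Fix $\gamma:=(p+d)\beta$, so that $\gamma\ge\max(2,\ell\beta)$. Give each set $B$ of $\ell$ shocks the weight

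$$\omega_B:=\frac{|\det(\zeta_\nu)_{\nu\in B}|^\gamma}{\sum_{B'}|\det(\zeta_\nu)_{\nu\in B'}|^\gamma}.$$

The denominator is positive because the $\zeta_\nu$ span $\mathbb R^\ell$, by (A.1). It is finite by the Cauchy–Binet formula, since $\gamma\ge2$ and $\Sigma<\infty$. The weights sum to one.

For a basis $\mathbf s$, define the *remaining shocks* and a vector $W_{\mathbf s}$ as follows.

- Under $(\mathcal S)$, all shocks remain and $W_{\mathbf s}:=W$.
- Under $(\mathcal F)$, integration against $\Gamma^\ell$ is summation over tuples of labels, and the labels of a basis are distinct. The remaining shocks are those with other labels, and $W_{\mathbf s}$ is $W$ with the $\ell$ selected factors set to zero.

Let $\omega$ be the weight of $\{(r_i,s_i):i\le\ell\}$ in the configuration formed by these points and the remaining shocks. Insert $1=\sum_B\omega_B$ in $\mathbb E\phi(W)$, for measurable $\phi\ge0$. This gives

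$$\mathbb E\phi(W)=\frac1{\ell!}\int\!\!\int_{\mathbb R^\ell}\prod_ig(r_i)\ \mathbb E\Big[\omega\,\phi\Big(W_{\mathbf s}+\sum_ir_is_i\Big)\Big]\,dr\,\Gamma^\ell(d\mathbf s),$$

where the outer integral is over bases. Under $(\mathcal F)$ this follows from independence. Under $(\mathcal S)$ it is the multivariate Mecke equation (Last & Penrose, 2017, Theorem 4.4): an expected sum over ordered tuples of distinct Poisson points equals the integral, against the product intensity, of the expectation with the tuple added to the process.

Now substitute $w=PW_{\mathbf s}+\sum_ir_iPs_i$, that is,

$$r_i=\langle s_i^*,\,w-PW_{\mathbf s}\rangle. \tag{A.2}$$

We obtain $\mathbb E\phi(W)=\int K_w(\phi)\,dw$, where

$$K_w(\phi):=\frac1{\ell!}\int\mathbb E\Big[\omega\prod_ig(r_i)\ \phi\Big(W_{\mathbf s}+\sum_ir_is_i\Big)\Big]\frac{\Gamma^\ell(d\mathbf s)}{D(\mathbf s)}. \tag{A.3}$$

The measure $K_w$ is carried by $P^{-1}\{w\}$. So $K_w$ disintegrates the law of $W$, and $f_V(w):=K_w(1)$ is a density of $V$.

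To estimate $\omega$, express the remaining $\zeta_\nu$ in the basis $([r_i]Ps_i)_{i\le\ell}$. Their coordinates are $G_{i\nu}:=\langle s_i^*,\zeta_\nu\rangle/[r_i]$. Then $1/\omega$ is the sum of the $\gamma$-th powers of the absolute $\ell\times\ell$ minors of the matrix $(I\,|\,G)$. These minors include $1$ and every $|G_{i\nu}|$. By Cauchy–Binet their squares sum to $\det(I+GG^{\mathsf T})$, which Hadamard's inequality bounds by the product of the diagonal entries. Hence

$$\max\Big(1,\sup_{i,\nu}|G_{i\nu}|\Big)^\gamma\le\frac1\omega\le\prod_{i=1}^\ell\Big(1+\frac{\|s_i^*\|^2\Sigma^2}{[r_i]^2}\Big)^{\gamma/2}. \tag{A.4}$$

**Step 3: the upper bound.** Let $M_i$ be the supremum of $|\langle s_i^*,\zeta_\nu\rangle|$ over the remaining shocks. Since $\gamma\ge\ell\beta$, the first inequality in (A.4) gives $\omega\le\prod_i\min(1,[r_i]/M_i)^\beta$. Therefore

$$\omega\prod_ig(r_i)\le C\prod_i\max([r_i],M_i)^{-\beta}.$$

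Apply (A.1) to $PW_{\mathbf s}$, with $\theta=s_i^*$. Under $(\mathcal S)$ we have $M(s_i^*)=M_i$. Under $(\mathcal F)$, with the selected factors set to zero, $M(s_i^*)=\max(1,M_i)\le\max([r_i],M_i)$. In both cases (A.2) yields

$$\|s_i^*\|+|\langle s_i^*,w\rangle|\le(1+\Xi)\max([r_i],M_i).$$

Combining the last two displays,

$$\omega\prod_ig(r_i)\le C(1+\Xi)^{\ell\beta}\prod_i\big(\|s_i^*\|+|\langle s_i^*,w\rangle|\big)^{-\beta}. \tag{A.5}$$

Inserting this in (A.3) proves the upper bound in (1).

**Step 4: the lower bound.** Choose $R$ such that, for every $\mathbf s$, the event $\{\Sigma\le R,\ \|PW_{\mathbf s}\|\le R\}$ has probability at least $3/4$. Under $(\mathcal F)$ this is possible because $\|PW_{\mathbf s}\|\le\|P\xi\|+\sum_\nu\|\zeta_\nu\|$. We claim that for small $\eta$, uniformly in $\mathbf s$, $w$ and $i$,

$$\mathbb P\big([r_i]<\eta\|s_i^*\|\big)\le C\eta. \tag{A.6}$$

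Under $(\mathcal S)$, nondegeneracy bounds the modulus of the characteristic function of $\langle\theta,V\rangle$ by $\exp(-c|\cdot|^\alpha)$, uniformly in unit vectors $\theta$. These variables thus have uniformly bounded densities, and (A.6) follows.

Under $(\mathcal F)$, the event is empty unless $\|s_i^*\|>1/\eta$. In that case, for $\eta<c_0$, some label $\nu$ satisfies $|\langle s_i^*,P\sigma_\nu\rangle|\ge c_0\|s_i^*\|>1$. This label is not a selected one, because those give the values $0$ or $1$. Conditioning on everything except $Z_\nu$ bounds the probability by $2\eta\|g\|_\infty/c_0$.

Fix $\eta$ with $\ell C\eta\le1/4$. With probability at least $1/2$, we then have $\Sigma\le R$, $\|PW_{\mathbf s}\|\le R$ and $[r_i]\ge\eta\|s_i^*\|$ for all $i$. On this event, (A.4) gives $\omega\ge c$, and (A.2) gives

$$[r_i]\le C\big(\|s_i^*\|+|\langle s_i^*,w\rangle|\big).$$

Under $(\mathcal F)$ we used here that $1=\langle s_i^*,Ps_i\rangle\le C\|s_i^*\|$. Restricting the expectation in (A.3) to this event proves the lower bound in (1).

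**Step 5: finiteness and continuity.** The integrand in (1) is at least $(1+\|w\|)^{-\ell\beta}$, and $f_V$ is finite almost everywhere. Hence $Q$ is finite. It is nonzero because $f_V$ integrates to one.

Let $\phi$ be bounded and continuous. For fixed $\mathbf s$ and $w$, almost surely no $[r_i]$ vanishes, by (A.6). The denominator of $\omega$ is a polynomial in the $[r_i]^\gamma$, so the integrand of (A.3) is almost surely continuous at $w$. By (A.5) and dominated convergence, $K_w(\phi)$ is continuous in $w$. This proves the theorem. Taking $V=X$ also gives the weakly continuous conditional law $K_x/f(x)$. ∎

We record a consequence. Since $1+|\langle\theta_i,w'\rangle|\le(1+\|w-w'\|)(1+|\langle\theta_i,w\rangle|)$, the estimate (1) implies

$$f_V(w)\le C(1+\|w-w'\|)^{\ell\beta}f_V(w'). \tag{A.7}$$

Let $V$ be nondegenerate and consist of $X$ and some coordinates of $Y$. Then for every $x$,

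$$f(x)\,\mathbb E[\phi(W)\,|X=x]=\int K_{(x,z)}(\phi)\,dz. \tag{A.8}$$

Indeed, for bounded continuous $\phi$ the two sides agree almost everywhere. Both are continuous in $x$, the right-hand side by (A.7) and dominated convergence. The two measures therefore coincide for every $x$, and (A.8) holds for all bounded measurable $\phi$.

### A.2 Proof of Theorem 2.2

Take $V=(X,Y^{(j)})$. By (A.8), the conditional density of $Y^{(j)}$ is $f_V(x,z)/f(x)$. By (A.7) and (1), locally uniformly in $x$,

$$f_V(x,z)\asymp f_V(0,z)\asymp\int\prod_{i=1}^{p+1}(1+|z|\varepsilon_i)^{-\beta}\,dQ_j. \tag{A.9}$$

This proves (i).

By (A.9), the moment in (ii) is comparable to $\int\!\int_0^\infty\psi(z)\,z^{-1}dz\,dQ_j$, where

$$\psi(z):=z^{q+1}\prod_i\max(1,z\varepsilon_i)^{-\beta}.$$

Set $\varepsilon_0:=\infty$ and $\varepsilon_{p+2}:=0$. On the interval $(1/\varepsilon_i,1/\varepsilon_{i+1})$ we have $\psi(z)=(\varepsilon_1\cdots\varepsilon_i)^{-\beta}z^{q+1-i\beta}$.

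If $q+1\ge(p+1)\beta$, then $\psi$ is nondecreasing and the inner integral diverges. Otherwise the exponent $q+1-i\beta$ is positive for $i<m$ and negative for $i>m$. If it is also negative for $i=m$, the inner integral is comparable to $\psi(1/\varepsilon_m)$. If it is zero for $i=m$, the flat part adds $\psi(1/\varepsilon_m)\log(\varepsilon_m/\varepsilon_{m+1})$. The constants depend only on $p$, $q$ and $\alpha$. If one of the $\varepsilon_i$ involved vanishes, $\psi$ never decreases and the integral is infinite. This proves (ii).

For (iii), take $V=W$. By (A.7) and (A.8), for any $x,x'$ there is $C$ such that $\mathbb P(Y\in\cdot\,|X=x)\le C\,\mathbb P(Y\in\cdot\,|X=x')$, and the same with $x$ and $x'$ exchanged. So $1-F_j(\cdot|x)\le1/t$ implies $1-F_j(\cdot|x')\le C/t$. Therefore $J_t(x)\le CJ_{t/C}(x')$, and symmetrically. Both assertions follow.

It remains to derive (2). Put $\varepsilon(s):=|a|/\|(a,b_j)\|$ and $\widetilde\Gamma(ds):=\|(a,b_j)\|^\alpha\Gamma(ds)$, a finite measure. For $p=1$ a direct computation gives

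$$dQ_j=|\sin\varphi|^{2\alpha+1}\,\widetilde\Gamma(ds_1)\widetilde\Gamma(ds_2),\qquad\{\varepsilon_1,\varepsilon_2\}=\{\varepsilon(s_1),\varepsilon(s_2)\},$$

where $\varphi$ is the angle between $Ps_1$ and $Ps_2$. Let $|z|\ge1$. Since $|\sin\varphi|\le2\varepsilon_1$, we have $|\sin\varphi|^{2\alpha+1}(1+|z|\varepsilon_1)^{-\beta}\le C|z|^{-\beta}$. Conversely, $(1+|z|\varepsilon(s_2))^{-\beta}\ge(2|z|)^{-\beta}$, and $\int|\sin\varphi|^{2\alpha+1}\widetilde\Gamma(ds_2)$ is bounded away from zero by nondegeneracy. So (A.9) is comparable to $|z|^{-\beta}\int(1+|z|\varepsilon)^{-\beta}d\widetilde\Gamma$. Integration in $z$ gives (2) for both tails. ∎

### A.3 Proof of Theorem 2.3

Fix $j$. Take $V=(X,Y^{(j)})$ and $\ell=p+1$, and write $m=m_j$ and $\kappa=\kappa_j$.

**Step 1: bases and circuits.** For a basis $\mathbf s$, let $\lambda_i$ be the last coordinate of $s_i^*$. Expanding the last unit vector in the basis gives

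$$\sum_i\lambda_ia_i=0,\qquad\sum_i\lambda_ib_{ij}=1.$$

The $a_i$ span $\mathbb R^p$, so their linear relations form a line. Hence $\mathcal I:=\{i:\lambda_i\ne0\}$ indexes the only minimally dependent subfamily of the $a_i$. The corresponding circuit has $v_j\neq0$, and $\lambda_i=\Delta_i/v_j$ for $i\in\mathcal I$.

Since $Q_j\ne0$, this shows that $m_j$ exists. It also shows that $|\mathcal I|\ge m$, that is $\varepsilon_m>0$, for $Q_j$-almost every basis. In particular $(\mathcal C)$ holds when $\Gamma$ has finite support. If $|\mathcal I|=p+1$, then $D(\mathbf s)=|v_j|$ and

$$(\varepsilon_1\cdots\varepsilon_{p+1})^{-\beta}\,dQ_j=|v_j|^{-1}\prod_i|\Delta_i/v_j|^{-\beta}\,d\Gamma^{p+1}.$$

This gives (3).

Conversely, let $(s_1,\dots,s_m)$ carry a circuit with $v_j\ne0$. Let $E$ be the span of $a_1,\dots,a_m$, and let $P's$ be the orthogonal projection of $a$ on $E^\perp$. The vectors $Ps_1,\dots,Ps_m$ span $E\times\mathbb R$, and their parallelotope has volume $|v_j|$. For any $s_{m+1},\dots,s_\ell$ we thus have

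$$D(s_1,\dots,s_\ell)=|v_j|\,|\det(P's_{m+1},\dots,P's_\ell)|. \tag{A.10}$$

If this is nonzero, then $\mathcal I=\{1,\dots,m\}$. Moreover, the $s_i^*$ with $i>m$ lie in $E^\perp\times\{0\}$ and form the dual basis of $(P's_i)_{i>m}$.

**Step 2: the limit measure.** For Borel sets $A\subset\mathbb R^d\setminus\{0\}$, define

$$\Lambda_m(A|x):=\int f_{\mathbf s}(x)\int_0^\infty\mathbb 1_A(rv)\,r^{-m\beta}\,dr\,d\mu_m .$$

We prove that for bounded continuous $\phi$ on $\mathbb R^d$, and any $x_u\to x$ as $u\to\infty$,

$$u^\kappa f(x_u)\,\mathbb E\big[\phi(Y/u)\mathbb 1_{\{Y^{(j)}>u\}}\,\big|X=x_u\big]\longrightarrow\int_{\{z_j>1\}}\phi(z)\,\Lambda_m(dz|x). \tag{A.11}$$

Put $\phi_u(a,b):=\phi(b/u)$. By (A.8), the left-hand side equals

$$u^{m\beta}\int_1^\infty K_{(x_u,uz)}(\phi_u)\,dz.$$

Use (A.3) to write this as an integral against $dz\otimes Q_j\otimes\mathbb P$. By (A.5), the absolute value of the integrand is at most

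$$C(1+\Xi)^{\ell\beta}u^{m\beta}\prod_i(1+uz\varepsilon_i)^{-\beta}\le C(1+\Xi)^{\ell\beta}z^{-m\beta}(\varepsilon_1\cdots\varepsilon_m)^{-\beta}.$$

The right-hand side is integrable, by $(\mathcal C)$ and $m\beta>1$. We may therefore pass to the limit pointwise.

Bases with $|\mathcal I|>m$ contribute zero, by the first bound in the last display. Among the other bases, symmetry lets us take $\mathcal I=\{1,\dots,m\}$, at the cost of a factor $\binom\ell m$. By (A.2),

$$r_i/u\to z\lambda_i\quad(i\le m),\qquad r_i\to\langle s_i^*,(x,0)-PW_{\mathbf s}\rangle\quad(i>m).$$

Hence $u^{m\beta}\prod_{i\le m}g(r_i)\to\prod_{i\le m}g_\infty(z\Delta_i/v_j)$, and the argument of $\phi$ tends to $zv/v_j$. The factors $g(r_i)$ with $i>m$ converge almost surely.

The denominator of $\omega$ has degree at most one in each of $[r_1]^\gamma,\dots,[r_m]^\gamma$, and these all tend to infinity. So only the sets $B'$ containing the first $m$ shocks survive in the limit. By (A.10), $\omega$ converges to the weight of the last $\ell-m$ shocks for the map $P'$. Under $(\mathcal F)$, the absence of the first $m$ factors from $W_{\mathbf s}$ is immaterial here, because $P'$ annihilates their loadings.

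Now take the expectation and integrate over $s_{m+1},\dots,s_\ell$. By (A.10), we recognise formula (A.3) for the density of $P'W$, and we obtain the factor $(\ell-m)!\,f_{\mathbf s}(x)/|v_j|$. This is also true for $m=\ell$, where $\omega\to1$. The limit is therefore

$$\frac1{m!}\int f_{\mathbf s}(x)\int_1^\infty\phi\Big(\frac{zv}{v_j}\Big)\prod_{i\le m}g_\infty\Big(\frac{z\Delta_i}{v_j}\Big)\frac{dz}{|v_j|}\ \Gamma^m(d\mathbf s),$$

where the outer integral is over tuples carrying a circuit with $v_j\ne0$. Choose the sign of $\Delta$ that makes $v_j>0$, and substitute $z=rv_j$. This proves (A.11).

Because (A.11) holds along all $x_u\to x$, its limit is continuous in $x$ and the convergence is locally uniform. For $\phi=1$ the limit is $A_j(x)/\kappa$. It is finite by the domination above. It is positive because $f_{\mathbf s}>0$ and both signs of $\Delta$ carry mass. This proves (4).

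The pointwise limits did not use $(\mathcal C)$. If $m=p+1$ and (3) fails, then $A_j=\infty$, and Fatou's lemma gives the last assertion of the theorem.

**Step 3: standardising the margins.** We treat mixtures over $x$, which are also needed for Corollary 2.1. Let $\varpi_t$ be probability measures on a fixed compact set that converge weakly to $\varpi$, as $t\to\infty$ along some sequence. Let $\mathbb P_t$ be the probability law proportional to

$$\int f(x)\,\mathbb P(Y\in\cdot\,|X=x)\,\varpi_t(dx).$$

A bar denotes an average over $x$ under $\varpi$. By local uniformity, (4) and (A.11) hold under $\mathbb P_t$ as $t,u\to\infty$, with $\bar f$, $\bar A_j$ and $\bar\Lambda_m$ in place of $f$, $A_j$ and $\Lambda_m$.

Let $y$ have positive coordinates, and define $u_j$ by $\mathbb P_t(Y^{(j)}>u_j)=y_j/t$. Then $u_j\to\infty$, and

$$u_j\sim w_jt^{1/\kappa_j},\qquad w_j:=\{\bar A_j/(\kappa_j\bar fy_j)\}^{1/\kappa_j}.$$

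Order the responses so that $m_1\le\dots\le m_d$, and write

$$t\,\mathbb P_t(Y^{(j)}>u_j\text{ for some }j)=\sum_jt\,\mathbb P_t\big(Y^{(j)}>u_j,\ Y^{(l)}\le u_l\text{ for all }l<j\big).$$

By (A.11), the law of $Y/u_j$ given $Y^{(j)}>u_j$ converges weakly on $\mathbb R^d$. The limit charges no hyperplane $\{z_l=c\}$ with $c>0$. The ratio $u_l/u_j$ tends to infinity if $m_l<m_j$, and to $w_l/w_j$ if $m_l=m_j$. By the homogeneity of $\bar\Lambda_{m_j}$, the $j$-th term tends to

$$\bar f^{-1}\,\bar\Lambda_{m_j}\big(z_j>w_j,\ z_l\le w_l\text{ for all }l<j\text{ with }m_l=m_j\big).$$

Summing over the $j$ with $m_j=m$ gives

$$\bar f^{-1}\,\bar\Lambda_m\big(z_j>w_j\text{ for some }j\text{ with }m_j=m\big)=\int\bar f_{\mathbf s}\max_{j:\,m_j=m}\frac{y_j(v_j)_+^{\kappa_j}}{\bar A_j}\,d\mu_m. \tag{A.12}$$

Take for $\varpi_t$ the point mass at $x_t\to x$. Summing (A.12) over $m$ yields (5), locally uniformly in $x$. Each $L_t(\cdot|x)$ is $1$-Lipschitz for the $\ell^1$ norm. So the convergence extends to all $y\in\mathbb R_+^d$ and is uniform on compact sets of $(x,y)$.

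Finally, for $m=1$ and $m=p+1$ the function $f_{\mathbf s}$ does not depend on $\mathbf s$. It then cancels from (A.12), which becomes free of $\varpi$. ∎

### A.4 Proof of Corollary 2.1

It suffices to argue along subsequences on which the uniform law on $B_n$ converges weakly, say to $\varpi$. Let $L_{n,t}$ be the analogue of $L_t$ for the law of $Y$ given $X\in B_n$. Step 3 of Section A.3 shows that $L_{n,t_n}(y)\to L(y|x_0)$ for every $t_n\to\infty$. In case (a) this is because $\varpi$ is the point mass at $x_0$. In case (b) it is because the limit is free of $\varpi$.

Let $N$ be the number of retained observations, so that $N/k\to\infty$ in probability. Given their indices, the retained responses are independent, with the law of $Y$ given $X\in B_n$. Apply to each coordinate its survival function under that law, and call the resulting uniform variables $U_i^{(j)}$. Put

$$T_n(y):=\frac1k\,\#\big\{i:\ U_i^{(j)}\le ky_j/N\text{ for some }j\big\}.$$

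Its conditional mean is $L_{n,N/k}(y)$, and its conditional variance is at most $\sum_jy_j/k$. Hence $T_n(y)\to L(y|x_0)$ in probability. The convergence is uniform on compact sets, because $T_n$ is monotone and the limit is continuous.

We have $\widehat L_k(y)=T_n(\widehat y)$, where $\widehat y_j$ is $N/k$ times the $\lfloor ky_j\rfloor$-th smallest of the $U_i^{(j)}$, and $\widehat y_j=0$ if $\lfloor ky_j\rfloor=0$. On each coordinate axis, $T_n$ converges locally uniformly to the identity. By inversion, $\widehat y\to y$ in probability, uniformly on $[0,T]^d$. The result follows. ∎
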